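# A Short Proof of the Imbalance Rates of Covariate-Adaptive Randomization with a Diverging Number of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adaptive randomization assigns treatments sequentially so as to keep chosen covariate features balanced. Tao and Zhang (2026a) showed that, with $n$ units and $q$ features, the imbalance-efficient and imbalance-robust procedures improve on the order of imbalance of complete randomization when $q=o(n)$, but not when $q=\Omega(n)$. This paper gives a short, self-contained proof of all their imbalance rates. One Lyapunov function, the minimum of a square and a scaled fourth power, gives the upper bound for both procedures in every regime by a telescoping sum. A second telescoping sum gives the lower bound. The argument also closes the gap between the known bounds: under fourth moments, the expected imbalance has exact order $q\min\{n,q\}$ for the first procedure and $q\min\{n,q+n^\gamma\}$ for the second, where $\gamma$ is its scaling exponent.

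## 1 Introduction

Covariate-adaptive randomization (CAR) uses the baseline information of arriving units to keep the arms of an experiment comparable. Classical procedures, such as those of Pocock and Simon (1975) and Hu and Hu (2012), work with discrete covariates. Ma et al. (2024) placed many such procedures in one family, in which a biased coin steers the imbalance vector of a general feature map towards zero. Liu et al. (2025) treated unequal allocation. Zhang (2026) let the bias of the coin fade over time, which protects covariates that are left out of the feature map.

Recently, Tao and Zhang (2026a) studied these two kinds of procedures, which they call imbalance-efficient (IE-CAR) and imbalance-robust (IR-CAR), when the feature dimension diverges. Their main result, stated as Theorems 3.1 and 4.1 of their paper, bounds the expected imbalance from above and below and compares it with complete randomization (CR). For the upper bounds they maximize the drift of a high moment, sum it over time, locate the last step at which a bound on the expected drift is nonnegative, and interpolate by Hölder's inequality. This is done once for IE-CAR and again for IR-CAR, where the maximization splits into three regimes. The lower bounds take two further inductions, and in general they do not match the upper bounds.

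Another route to moment bounds is the negative-drift theorem of Pemantle and Rosenthal (1999); see Kulik and Pavlyukevich (2020) for continuous time. Tao and Zhang (2026b) apply that theorem to a minimization procedure of fixed dimension. Its proof needs a last-exit decomposition, Burkholder's inequality and a separate analysis of large jumps. Its constant also depends on parameters that vary with $n$ and $q$ in the present problem.

The aim of this paper is a direct proof of Theorems 3.1 and 4.1 of Tao and Zhang (2026a). We make three contributions. First, we obtain all the upper bounds from the single function
$$
\min\{\|x\|^2,\ \|x\|^4/h^2\},
$$
where the radius $h$ shrinks linearly in time. Outside the ball of radius $h$, the square decreases in expectation. Inside it, the contraction of the fourth power pays for the shrinking radius, and the remaining errors are summable. Second, we obtain all the lower bounds from one inequality that holds for every sequential procedure. Third, the two bounds match under fourth moments, so the statements that assume moments of all orders need no separate treatment. The only probabilistic inequalities used are those of Cauchy–Schwarz and Jensen.

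Several ingredients come from earlier work. One-step drift inequalities for powers of the imbalance are also the starting point of Ma et al. (2024), Zhang (2026) and Tao and Zhang (2026a). Time-indexed Lyapunov functions are standard in the theory of subgeometric ergodicity (Tuominen and Tweedie, 1994; Douc et al., 2004). Our lower bound uses the whitened norm, which Tao and Zhang (2026b) use for an upper bound, together with the reciprocal time-to-go weight familiar from linear-quadratic control.

Section 2 sets up the framework. Sections 3 and 4 state the results for IE-CAR and IR-CAR and show that they contain the earlier theorems. Section 5 concludes. Complete proofs are in the Supplementary Material, which follows the references.

## 2 Framework and Notation

### 2.1 General Framework

Units $i=1,\dots,n$ arrive one at a time with covariates $X_i$. Each receives an assignment $T_i\in\{0,1\}$, and the target treatment proportion is a fixed $\pi\in(0,1)$. Given a feature map $\phi$ with values in $\mathbb R^q$, write $\phi_i=\phi(X_i)$. The imbalance vector is
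$$
\Lambda_m=\sum_{i=1}^m(T_i-\pi)\phi_i,\qquad \Lambda_0=0,
$$
and the imbalance measure is $\|\Lambda_n\|^2$. The dimension $q$, the feature map and the law of the covariates may all depend on $n$.

Let $\mathcal F_m$ be the $\sigma$-field generated by the first $m$ covariates and assignments. A sequential procedure draws $T_{m+1}$ without access to later covariates, with probability
$$
\ell_{m+1}=\mathbb P(T_{m+1}=1\mid\mathcal F_m,X_{m+1}).
$$
CR is the case $\ell_{m+1}\equiv\pi$. Both procedures studied here have the form
$$
\ell_1=\pi,\qquad \ell_{m+1}=\ell\!\left(\frac{\Lambda_m^\top\phi_{m+1}}{m^\gamma}\right),\quad m\ge1, \tag{1}
$$
for a fixed allocation function $\ell$ and a fixed $\gamma\in[0,1)$.

### 2.2 Notation

We write $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$ and $\mathbb E_m=\mathbb E[\,\cdot\mid\mathcal F_m]$. The symbols $O$, $o$, $\Omega$ and $\asymp$ have their usual meanings as $n\to\infty$. Constants never depend on $n$ or $q$. Finally, $\Sigma=\mathbb E[\phi(X)\phi(X)^\top]$, where $X$ has the law of $X_1$.

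## 3 Imbalance-Efficient CAR Procedures

### 3.1 Framework

IE-CAR is the rule (1) with $\gamma=0$ and
$$
\ell(x)=\pi-(\rho-\pi)\operatorname{sgn}(x),\qquad \pi<\rho<1\wedge2\pi,
$$
where $\operatorname{sgn}(0)=0$.

### 3.2 Theoretical Properties of Imbalance Measure

The same three assumptions serve for both procedures.

**Assumption 1.** The covariates $X_1,\dots,X_n$ are independent copies of $X$.

**Assumption 2.** There are constants $B$ and $M$ such that $\mathbb E\|\phi(X)\|^4\le B^2q^2$ and
$$
\mathbb E|u^\top\phi(X)|^3\le M(u^\top\Sigma u)^{3/2}\qquad\text{for all }u\in\mathbb R^q.
$$

**Assumption 3.** There are constants $\lambda_0,c_0>0$ such that every nonzero eigenvalue of $\Sigma$ is at least $\lambda_0$, and $\operatorname{rank}(\Sigma)\ge c_0q$.

Every $u\in\ker\Sigma$ satisfies $\mathbb E(u^\top\phi(X))^2=0$. Hence $\phi(X)$ and all the $\Lambda_m$ lie in the range of $\Sigma$ almost surely.

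These assumptions follow from those of Tao and Zhang (2026a). They impose Assumptions 1 and 3 and, for some $\nu\ge\iota\ge4$,
$$
\mathbb E\|\phi(X)\|^\nu\asymp q^{\nu/2},\qquad \sup_{\|u\|=1}\mathbb E|u^\top\phi(X)|^\iota\le M_\iota .
$$
Jensen's inequality gives the first part of Assumption 2. For the second part we may take $u$ in the range of $\Sigma$, and then
$$
\mathbb E|u^\top\phi(X)|^3\le M_\iota^{3/\iota}\|u\|^3\le M_\iota^{3/\iota}\lambda_0^{-3/2}(u^\top\Sigma u)^{3/2}.
$$
Another version of their preprint allows finitely many diverging eigenvalues and assumes $\mathbb E|u^\top\phi(X)|^\iota\le M_\iota(u^\top\Sigma u)^{\iota/2}$ instead. That version is covered too, again by Jensen's inequality, since we do not require the eigenvalues to be bounded.

**Theorem 3.1.** *Under Assumptions 1–3, IE-CAR satisfies*
$$
\mathbb E\|\Lambda_n\|^2\asymp q\,(n\wedge q).
$$

Under CR, $\mathbb E\|\Lambda_n\|^2=n\pi(1-\pi)\operatorname{tr}\Sigma\asymp nq$. IE-CAR therefore has a smaller order exactly when $q=o(n)$.

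Theorem 3.1 contains Theorem 3.1 of Tao and Zhang (2026a). For $q=\Omega(n)$, both give the order $nq$. For $q=o(n)$, their lower bound is $\Omega(q^2)$, and their upper bound has order
$$
n^{\frac1{\nu-1}}q^{\frac{2\nu-3}{\nu-1}}=q^2(n/q)^{\frac1{\nu-1}}=o(nq). \tag{2}
$$
When their moment condition holds for every $\nu$, they improve this to $q^2(n/q)^\varepsilon$ for every $\varepsilon>0$. The exact order $q^2$ implies each of these bounds.

## 4 Imbalance-Robust CAR Procedures

### 4.1 Framework

IR-CAR is the rule (1) with $0<\gamma<1$ and a non-increasing function $\ell:\mathbb R\to(0,1)$ such that $\ell(0)=\pi$ and $\ell'(0)<0$. Zhang (2026) and Tao and Zhang (2026a) also assume that $\ell''(0)$ exists, which is not needed here.

### 4.2 Theoretical Properties of Imbalance Measure

**Theorem 4.1.** *Under Assumptions 1–3, IR-CAR satisfies*
$$
\mathbb E\|\Lambda_n\|^2\asymp q\,\{n\wedge(q+n^\gamma)\}.
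$$
*In particular,*

*(i) if $q=O(n^\gamma)$, then $\mathbb E\|\Lambda_n\|^2\asymp n^\gamma q$;*

*(ii) if $q=\Omega(n^\gamma)$ and $q=o(n)$, then $\mathbb E\|\Lambda_n\|^2\asymp q^2$;*

*(iii) if $q=\Omega(n)$, then $\mathbb E\|\Lambda_n\|^2\asymp nq$.*

This contains Theorem 4.1 of Tao and Zhang (2026a). For $q=o(n^\gamma)$, they prove the lower bound $\Omega(n^\gamma q)$ and an upper bound of order
$$
n^\gamma q+n^{\frac{\gamma\nu-2\gamma+2}{2(\nu-1)}}q^{\frac{3\nu-4}{2(\nu-1)}}
=n^\gamma q+nq\left(\frac{\sqrt{n^\gamma q}}{n}\right)^{\frac{\nu-2}{\nu-1}}=o(nq). \tag{3}
$$
They remove the second term when their moment condition holds for every $\nu$ and $q=O(n^{\gamma-\varepsilon_0})$ for some $\varepsilon_0>0$. Part (i) removes it without either condition. In regimes (ii) and (iii), their bounds are the same as for IE-CAR and follow as in Section 3.2.

**Remark 4.1.** Tao and Zhang (2026a, Remark 4.2) observe that, under a small-ball condition, their bounds persist for $2<\nu<4$. Remark B.1 derives this variant, for bounded $\Sigma$, by changing one exponent in the Lyapunov function.

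## 5 Conclusion

Two telescoping sums determine the order of the expected imbalance of IE-CAR and IR-CAR in every dimension. Table 1 collects the results.

*Table 1: Exact order of $\mathbb E\|\Lambda_n\|^2$, where $\gamma$ is the exponent of IR-CAR.*

| Procedure | $q\le n^\gamma$ | $n^\gamma\le q\le n$ | $q\ge n$ |
|---|---|---|---|
| CR | $nq$ | $nq$ | $nq$ |
| IE-CAR | $q^2$ | $q^2$ | $nq$ |
| IR-CAR | $n^\gamma q$ | $q^2$ | $nq$ |

When $q\to\infty$, the lower bound $\Omega(q(n\wedge q))$ holds for every sequential procedure, by Lemma A.3. IE-CAR thus has the optimal order, and no sequential rule improves on the order of CR when $q=\Omega(n)$.

We have not revisited the subsequent results of Tao and Zhang (2026a) on additional covariates and treatment-effect inference. Natural next questions are the leading constants in Table 1 and the corresponding rates for more than two arms.

---

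# SUPPLEMENTARY MATERIAL

## A Lemmas Common to IE-CAR and IR-CAR Procedures

Assumptions 1–3 are in force, and $\gamma=0$ for IE-CAR. Put
$$
b=Bq,\qquad R_m=\|\Lambda_m\|,\qquad Y_m=\Lambda_m^\top\phi_{m+1},\qquad D_m=\mathbb E_m[(\pi-\ell_{m+1})Y_m].
$$
The increment of the imbalance measure is
$$
\Delta_m=R_{m+1}^2-R_m^2=2(T_{m+1}-\pi)Y_m+(T_{m+1}-\pi)^2\|\phi_{m+1}\|^2 .
$$
The vector $\phi_{m+1}$ is independent of $\mathcal F_m$, with $\mathbb E\|\phi_{m+1}\|^2\le b$ and $\mathbb E\|\phi_{m+1}\|^4\le b^2$. Hence $\mathbb E_m\Delta_m\le b-2D_m$ and $\mathbb E_m\Delta_m^2\le8bR_m^2+2b^2$. Since $R_{m+1}^4=(R_m^2+\Delta_m)^2$, we obtain
$$
\mathbb E_mR_{m+1}^2\le R_m^2-2D_m+b, \tag{A.1}
$$
$$
\mathbb E_mR_{m+1}^4\le R_m^4-4R_m^2D_m+10bR_m^2+2b^2. \tag{A.2}
$$

The first lemma is the drift estimate of Zhang (2026) and Tao and Zhang (2026a). We prove it by one application of Cauchy–Schwarz.

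**Lemma A.1.** *For either procedure there is a constant $a\in(0,1]$ such that*
$$
D_m\ge\frac{aR_m^2}{n^\gamma\vee R_m},\qquad 0\le m<n .
$$

*Proof.* There is a constant $c>0$ such that $x\{\pi-\ell(x)\}\ge cx^2/(1+|x|)$ for all $x$. For IE-CAR take $c=\rho-\pi$. For IR-CAR use $\ell'(0)<0$ near zero and monotonicity elsewhere.

The claim is trivial if $R_m=0$. Otherwise put $s=n^\gamma$ and $v=(\mathbb E_mY_m^2)^{1/2}$. As $\Lambda_m$ lies in the range of $\Sigma$, we have $v\ge\sqrt{\lambda_0}R_m$. By $m^\gamma\le s$, Cauchy–Schwarz and Assumption 2,
$$
\frac{D_m}{c}\ \ge\ \mathbb E_m\frac{Y_m^2}{s+|Y_m|}
\ \ge\ \frac{v^4}{\mathbb E_m[Y_m^2(s+|Y_m|)]}
\ \ge\ \frac{v^2}{s+Mv}
\ \ge\ \frac{\lambda_0R_m^2}{s+M\sqrt{\lambda_0}R_m}.
$$
Take $a=1\wedge\{c\lambda_0/(1+M\sqrt{\lambda_0})\}$. ∎

The next lemma is the main step.

**Lemma A.2.** *Let $H=n^\gamma\vee(5b/a)$. For either procedure and every $N\le n$,*
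$$
\mathbb ER_N^2\le (Nb)\wedge(12bH/a).
$$

*Proof.* The bound $Nb$ follows from (A.1) and $D_m\ge0$. For the other bound, define
$$
h_m=H+a(N-m),\qquad V_m=R_m^2\wedge\frac{R_m^4}{h_m^2},\qquad 0\le m\le N .
$$
We claim that, for $m<N$,
$$
\mathbb E_mV_{m+1}\le V_m+\frac{15b^2H}{a\,h_{m+1}^2}. \tag{A.3}
$$
By Lemma A.1, $D_m\ge aR_m^2/(H\vee R_m)$. In particular, $D_m\ge5b$ whenever $R_m\ge H$.

If $R_m\ge h_m$, then (A.1) gives $\mathbb E_mV_{m+1}\le\mathbb E_mR_{m+1}^2\le R_m^2=V_m$.

If $R_m<h_m$, write (A.2) as
$$
\mathbb E_mR_{m+1}^4\le(R_m^4-2R_m^2D_m)+R_m^2(10b-2D_m)+2b^2 .
$$
Since $H\vee R_m\le h_m$, the first term is at most
$$
(1-2a/h_m)R_m^4\le(1-a/h_m)^2R_m^4=h_{m+1}^2V_m .
$$
The second term can be positive only if $R_m<H$. In that case $R_m^2\le HD_m/a$, so the term is at most $(H/a)D_m(10b-2D_m)\le13b^2H/a$. The third term is at most $2b^2H/a$, because $a\le1\le H$. Dividing by $h_{m+1}^2$ proves (A.3).

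Now $V_0=0$ and $\sum_{j\ge0}(H+aj)^{-2}\le H^{-2}+(aH)^{-1}\le2/(aH)$. Summing (A.3) therefore gives $\mathbb EV_N\le30b^2/a^2$. Since $h_N=H$, the variable $R_N^2$ equals either $V_N$ or $H\sqrt{V_N}$. Hence
$$
\mathbb ER_N^2\le\mathbb EV_N+H\sqrt{\mathbb EV_N}\le\frac{30b^2}{a^2}+\frac{6bH}{a}\le\frac{12bH}{a}.\qquad∎
$$

The last lemma says that the noise from the final $k$ units cannot be cancelled unless the allocation probabilities move far enough from $\pi$. It does not use Assumption 2.

**Lemma A.3.** *Consider any sequential procedure, and put $e_m=\mathbb E(\ell_{m+1}-\pi)^2$. For every constant $C>0$ there is a constant $\varepsilon>0$ such that, for all integers $k$ with $1/\varepsilon\le k\le n$,*
$$
\sum_{m=n-k}^{n-1}e_m\le Cq\quad\Longrightarrow\quad\mathbb ER_n^2\ge\lambda_0\varepsilon kq .
$$

*Proof.* Let $\Sigma^+$ be the Moore–Penrose inverse of $\Sigma$, and put $u_m=\mathbb E[\Lambda_m^\top\Sigma^+\Lambda_m]$. Then $0\le u_m\le\mathbb ER_m^2/\lambda_0$, and
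$$
\mathbb E(\Lambda_m^\top\Sigma^+\phi_{m+1})^2=u_m,\qquad \mathbb E[\phi_{m+1}^\top\Sigma^+\phi_{m+1}]=\operatorname{rank}(\Sigma)\ge c_0q .
$$
Set $c_1=c_0\{\pi\wedge(1-\pi)\}^2$, and choose $\varepsilon$ so that $c_1\log(1+1/\varepsilon)\ge2C+1$. Let $t_m=\varepsilon k+n-m$. Expanding the quadratic form and applying Cauchy–Schwarz to the cross term gives
$$
u_{m+1}\ \ge\ u_m-2\sqrt{u_me_m}+c_1q\ \ge\ (1-1/t_m)u_m-t_me_m+c_1q .
$$
For $m<n$ we have $t_{m+1}=t_m-1\ge1$, so $t_m\le2t_{m+1}$. Dividing by $t_{m+1}$ yields
$$
\frac{u_{m+1}}{t_{m+1}}\ge\frac{u_m}{t_m}+\frac{c_1q}{t_{m+1}}-2e_m .
$$
Sum over $n-k\le m<n$. Since $\sum_{j=0}^{k-1}(\varepsilon k+j)^{-1}\ge\log(1+1/\varepsilon)$, we get
$$
\frac{u_n}{\varepsilon k}\ge c_1q\log(1+1/\varepsilon)-2Cq\ge q.\qquad∎
$$

## B Proofs of Theoretical Properties for IE-CAR and IR-CAR Procedures

*Proof of Theorem 3.1.* Lemma A.2 gives the upper bound, since $b\asymp H\asymp q$. As $e_m\le1$, Lemma A.3 with $C=1$ and $k=n\wedge q$ gives the lower bound whenever $n\wedge q\ge1/\varepsilon$. This settles the case $q\to\infty$.

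If $q<1/\varepsilon$, the conditional variance of the last step suffices. Indeed, $\ell_n\in[2\pi-\rho,\rho]$, so $\mathbb ER_n^2\ge\mathbb E[\ell_n(1-\ell_n)\|\phi_n\|^2]=\Omega(q)=\Omega(q^2)$. ∎

*Proof of Theorem 4.1.* Lemma A.2 gives the upper bound, since $H\asymp q+n^\gamma$. If $q>n^\gamma$, the lower bound again follows from Lemma A.3 with $C=1$ and $k=n\wedge q$.

Suppose that $q\le n^\gamma$. Take $k=\lfloor n^\gamma\rfloor$, which is at most $n/2$ for large $n$. Since $\ell$ is bounded and differentiable at zero, there is a constant $L$ with $|\ell(x)-\pi|\le L|x|$ for all $x$. Thus
$$
(\ell_{m+1}-\pi)^2\le Lm^{-\gamma}(\pi-\ell_{m+1})Y_m,\qquad\text{and so}\qquad e_m\le Lm^{-\gamma}\,\mathbb ED_m .
$$
Summing (A.1) over the last $k$ steps and using Lemma A.2, we find
$$
\sum_{m=n-k}^{n-1}e_m\le\frac{L}{(n/2)^\gamma}\cdot\frac{\mathbb ER_{n-k}^2+kb}{2}=O(q).
$$
Lemma A.3 now gives $\mathbb ER_n^2=\Omega(n^\gamma q)$, as required. ∎

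**Remark B.1 (Details for Remark 4.1).** This remark is not used in the proofs above. Let $2<\nu<4$. In place of Assumption 2, suppose that $\mathbb E\|\phi(X)\|^\nu\le b^{\nu/2}$ with $b\asymp q$, that $\|\Sigma\|_{\mathrm{op}}=O(1)$, and that $\mathbb P(|u^\top\phi(X)|\ge\kappa\|u\|)\ge\delta$ for all $u$ and some constants $\kappa,\delta>0$.

Inequality (A.1) is unchanged. Lemma A.1 holds because $D_m\ge c\delta\kappa^2R_m^2/(n^\gamma+\kappa R_m)$. Taylor's formula for $\|\cdot\|^\nu$ replaces (A.2) by
$$
\mathbb E_mR_{m+1}^\nu\le(R_m^\nu-2R_m^{\nu-2}D_m)+R_m^{\nu-2}\{C_\nu b-(\nu-2)D_m\}+C_\nu b^{\nu/2}.
$$
Take $H=n^\gamma\vee Kb$ with $K$ a large constant, and put $A=\sqrt{bH}\le H$. The middle term can be positive only if $R_m=O(A)$, so the last two terms are at most a constant multiple of $bA^{\nu-2}$. When $R_m<h_m$, the first term is at most $(h_{m+1}/h_m)^{\nu-2}R_m^\nu$. The two cases of Lemma A.2, applied to $V_m=R_m^2\wedge(R_m^\nu/h_m^{\nu-2})$, therefore give, for every $N\le n$,
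$$
\mathbb E[R_N^2\,\mathbb I\{R_N\ge H\}]\le Q:=C'b\sum_{j=0}^{n-1}\Big(\frac{A}{H+aj}\Big)^{\nu-2}=O\big(nb(A/n)^\theta\big),\qquad\theta=\frac{\nu-2}{\nu-1}.
$$
In the last step we lowered the exponent from $\nu-2$ to $\theta$, which is allowed because each ratio is at most one.

It follows that $\mathbb ED_m\ge a(\mathbb ER_m^2-Q)/H$. By (A.1), $\mathbb ER_m^2$ can increase only while it is below $Q+bH/(2a)$, and then by at most $b$. Hence $\mathbb ER_n^2=O(bH+Q)$. This is (2) when $H\asymp q=o(n)$, and (3) when $H\asymp n^\gamma$.

The bounds $O(nq)$ and $\Omega(q(n\wedge q))$ are proved as before. Finally, under IR-CAR we have $D_m\le Lm^{-\gamma}\|\Sigma\|_{\mathrm{op}}R_m^2$, so for $n/2\le m<n$,
$$
\mathbb ER_{m+1}^2\ge(1-C''n^{-\gamma})\,\mathbb ER_m^2+\lambda_0c_1q .
$$
Iterating over the last $\lfloor n^\gamma\rfloor$ steps gives $\mathbb ER_n^2=\Omega(n^\gamma q)$.
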